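# Escaping the Local Minima That Stochastic Relaxation Creates

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic relaxation replaces a non-differentiable validation metric by its mean under a search distribution. We ask whether this adds local minima that the original problem did not have, and which steps are needed to leave them. We answer for every exponential family and every compact set of steps, through a Lévy–Khintchine identity on the sufficient statistics. For the Beta and Dirichlet distributions used for continuous hyper-parameters, the answer is arithmetic: only integer steps count. The unique smallest set that always works for a Dirichlet distribution consists of the steps of Pólya's urn. We also find the sharp height of these minima at concentration $a$, which is $\Theta(a^{-2})$ for Beta and $\Theta(a^{-3/2})$ for larger Dirichlet distributions. Finally, we give a quartic objective whose local minima are all global, on which large-batch cubic regularization must train exponentially many models while urn steps need polynomially many.

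## 1 Introduction

When hyper-gradients are unavailable, one can draw the hyper-parameter $z$ from a distribution $p_\theta$ and minimize the expected validation metric $\mathcal J(\theta)$. Shen et al. [1] observe that this relaxation preserves the global optimum. They then use cubic regularization [2] to pass the saddle points of $\mathcal J$ and reach an approximate second-order stationary point.

The first statement is global and the second is local, so there is a gap between them. If $\mathcal J$ has a strict local minimum at a diffuse distribution, a second-order method may stop there, and the procedure becomes random search. The experiments in [1] use sigmoid and softmax distributions for discrete choices, and Beta and Dirichlet distributions for continuous ones. The latter also appear in [3; 4]. This leads to our question:

> *Which search distributions create local minima, and which steps are guaranteed to leave them?*

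Our contributions are as follows:

- For every exponential family, we characterize the compact sets of steps that escape all nondegenerate local minima of all bounded objectives.
- For Beta and Dirichlet distributions, we solve this criterion. A set of steps works exactly when its nonnegative integer points support a polynomial with nonnegative coefficients and no constant term that equals one on the search space. We also determine the order of the largest possible barrier.
- We prove an exponential separation between large-batch cubic regularization and descent by urn steps, starting from the initialization used in [1].

## 2 Related Works

### 2.1 Landscapes of Stochastic Relaxation

For independent Bernoulli variables, $\mathcal J$ is multilinear in the means and so has no strict interior minimum. Malagò and Pistone [5] study gradient flows on more general discrete exponential families. For the one-dimensional Gaussian relaxation, Gomes and Gomes [6] use the heat equation and its minimum principle.

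Other results restrict the objective or the algorithm. Müller and Glasmachers [7] give conditions for a relaxation to be convex. Caramanis et al. [8] construct benign landscapes for costs that are linear in the sufficient statistics. Andrieu et al. [9] consider exponential families, including Beta, with a prescribed concentration schedule.

### 2.2 Maximum Principles and Localization

Courrège [10] showed that operators satisfying the positive maximum principle have Lévy–Khintchine form. Our general criterion follows that idea. Martingales of probability measures underlie stochastic localization [11; 12] and Pólya's urn [13], and the urn identity below is classical. What we add is its converse: for Dirichlet distributions, polynomial identities of this kind are the only source of an escape guarantee. The proof combines analytic continuation with the classical characteristic-function test for lattice distributions.

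## 3 Methodology

### 3.1 Problem Formulation

Write $H(z)$ for the validation metric of the model trained with hyper-parameter $z$. We assume only that $H$ is bounded and measurable. The relaxed objective is

$$\mathcal J(\theta)=\mathbb E_{z\sim p_\theta}[H(z)],\qquad p_\theta(dz)\propto e^{\theta\cdot T(z)}\,\pi(dz). \tag{1}$$

Here $\theta$ ranges over the interior $\Theta\subset\mathbb R^n$ of the natural parameter space, and $1,T_1,\dots,T_n$ are linearly independent modulo null sets. Let $\mathcal T$ be the support of the law of $T(z)$. It does not depend on $\theta$.

*Example 1: Discrete hyper-parameters.* Sigmoid and softmax distributions have indicator functions as their statistics.

*Example 2: Continuous hyper-parameters.* Split the $n$ coordinates into blocks of size at least two, and let $Z$ be the product of the corresponding probability simplices. Independent Dirichlet distributions on the blocks have density proportional to $\prod_i z_i^{\theta_i-1}$, so $T=\log z$ and $\Theta=(0,\infty)^n$. A block of size two is a Beta distribution. The schedule search in [1] uses a family of this form.

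We write $e_i$ for the coordinate vectors, $\mathbb N=\{0,1,\dots\}$, and $z^k=\prod_i z_i^{k_i}$.

### 3.2 Proposed Method

In Example 2, we call $\theta\mapsto\theta+e_i$ an *urn step*. For a block $B$, put $s=\sum_{i\in B}\theta_i$ and $\mu_i=\theta_i/s$.

**Proposition 3.1** (urn identity)**.** *For $i\in B$ we have $\mathcal J(\theta+e_i)=\mathbb E_{p_\theta}[H(z)z_i]/\mu_i$. Consequently $\mathcal J(\theta)=\sum_{i\in B}\mu_i\,\mathcal J(\theta+e_i)$.*

Thus some urn step does not increase $\mathcal J$, and one batch of trained models evaluates all of these steps. This gives Algorithm 1, in which $H'$ is the metric after inexact training.

---
**Algorithm 1** Urn descent.

1. Initialize $\theta=\mathbf 1$.
2. For $m=0,\dots,M-1$, and for each block $B$ in turn:
   - Draw $z^1,\dots,z^K$ from $p_\theta$ and train a model for each.
   - Choose $i\in B$ minimizing $\frac1{K\mu_i}\sum_{l=1}^K H'(z^l)z^l_i$.
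   - Set $\theta\leftarrow\theta+e_i$.
3. Return $\theta$.
---

Call a step *$\eta$-accurate* if its value of $\mathcal J$ is within $\eta$ of the best urn step in its block. Suppose $0\le H'\le R$ and $|H'-H|\le\eta/4$. Since $\mu_i\ge1/s$, Hoeffding's inequality shows that a step is $\eta$-accurate with probability at least $1-\delta$ when

$$K\ge 8R^2s^2\eta^{-2}\log(2|B|/\delta). \tag{2}$$

The mean $\mu$ moves as in the Frank–Wolfe method, and the usual analysis of that method carries over.

**Proposition 3.2.** *On a single simplex, suppose all steps are $\eta$-accurate. Let $\mu^m$ be the mean of $p_{\theta^m}$.*

*(i) $\mathcal J(\theta^{m+1})\le\mathcal J(\theta^m)+\eta$, and $\mathbb E_{p_{\theta^m}}\|z-\mu^m\|^2\le 1/(n+m+1)$.*

*(ii) If $H$ is $C^2$ and $G(\mu)=\max_i\langle\nabla H(\mu),\mu-e_i\rangle$, then $\sum_{m<M}G(\mu^m)/(n+m+1)\le C_H+M\eta$, where $C_H$ depends only on $H$.*

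The gap $G$ is nonnegative and vanishes exactly at the constrained stationary points of $H$. Both propositions are proved in Appendix A.

### 3.3 Theoretical Analysis

We now ask which other steps could replace urn steps.

**Definition 3.3.** Let $\mathcal S\subset\mathbb R^n$ be compact, possibly empty, with $\theta+\mathcal S\subset\Theta$. We call $\theta$ an *$\mathcal S$-trap* if

$$\nabla\mathcal J(\theta)=0,\qquad \nabla^2\mathcal J(\theta)\succ0,\qquad \mathcal J(\theta+k)>\mathcal J(\theta)\quad\text{for all }k\in\mathcal S\setminus\{0\}.$$

The set $\mathcal S$ is *escaping* at $\theta$ if no bounded $H$ makes $\theta$ an $\mathcal S$-trap.

A trap is an exact second-order stationary point. It is never a global minimum, because $H$ is not almost surely constant and so takes values below its mean, provided the family can concentrate on such values as it does in Example 2. The next three results are proved in Appendix B.

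**Theorem 3.4** (all exponential families)**.** *The set $\mathcal S$ is escaping at $\theta$ if and only if there are a matrix $A\succeq0$ and a measure $\nu\ge0$ on $\mathcal S\setminus\{0\}$, with $0<\operatorname{tr}A+\int\|k\|^2d\nu<\infty$, such that*

$$\psi(t)=\tfrac12t^\top At+\int\big(e^{k\cdot t}-1-k\cdot t\big)\,d\nu(k) \tag{3}$$

*coincides on $\mathcal T$ with an affine function.*

The criterion does not involve $\theta$, so we simply say that $\mathcal S$ is escaping. Two observations explain it:

- Taking $\mathcal S=\emptyset$, a family never has a nondegenerate local minimum exactly when $\mathcal T$ lies on a quadric whose quadratic part is nonzero and positive semidefinite. Example 1 qualifies because $T_i^2=T_i$.
- Suppose $\psi(t)=b\cdot t+c$ on $\mathcal T$. Take a Lévy process $X$ with cumulant function $\psi(t)-b\cdot t$, and tilt its law by $T(z)$. Observing it until time $\tau$ updates the prior $p_\theta$ to $p_{\theta+X_\tau}$. An escaping set must therefore contain the jumps of a signal to which the family is conjugate.

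For Example 2 the criterion can be solved completely.

**Theorem 3.5** (Beta and Dirichlet distributions)**.** *In Example 2, $\mathcal S$ is escaping if and only if there are $c_k\ge0$ such that*

$$\sum_{k\in\mathcal S\cap\mathbb N^n,\ k\ne0}c_kz^k=1\qquad\text{for all }z\in Z. \tag{4}$$

*If $\mathcal S$ is not escaping, then a polynomial $H$ makes $\theta$ an $\mathcal S$-trap.*

**Corollary 3.6.** *In Example 2 the following hold.*

*(i) Every escaping set contains a step with $\|k\|_\infty\ge1$. The urn steps of any one block form an escaping set.*

*(ii) On a single simplex, every escaping set contains a positive integer multiple of each $e_i$. The only escaping set with at most $n$ elements is $\{e_1,\dots,e_n\}$.*

*(iii) On a single simplex, fix $\theta$, a compact set $C\subset\Theta$ and $\delta>0$. For some polynomial $H$, the point $\theta$ is a nondegenerate local minimum, and every other $\theta'\in C$ with $\mathcal J(\theta')\le\mathcal J(\theta)$ is within $\delta$ of one of $\theta+e_1,\theta+2e_1,\dots$*

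*(iv) Suppose $\dim Z\ge2$ and $\mathcal S$ is not escaping. For every nonconstant continuous $H_0$, there is a diffeomorphism $\Phi$ of $Z$ such that the relaxation of $H_0\circ\Phi$ has an $\mathcal S$-trap as close to $\theta$ as desired.*

By (iii), a random step with any fixed density can have arbitrarily small probability of improving $\mathcal J$, however long it is. By (iv), traps occur even when the objective is a strongly convex quadratic written in other coordinates.

Identity (4) also describes monomial maps between complex spheres. A nonconstant polynomial with $L$ terms and nonnegative coefficients that equals one on the simplex has degree at most $2L-3$ if $n=2$ [14], and at most $(L-1)/(n-1)$ if $n\ge3$ [15]. Hence an escaping set of $L$ steps on a simplex remains escaping after all steps of larger $\ell_1$-length are deleted.

We next measure how far a continuous path must climb. The *height* of a local minimizer $\theta$ is the infimum of $\max_\gamma\mathcal J-\mathcal J(\theta)$ over paths $\gamma$ from $\theta$ to another point whose value is at most $\mathcal J(\theta)$.

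**Theorem 3.7** (sharp height)**.** *On a single simplex with $n$ coordinates, let $b_n(a)$ be the supremum of the height of $a\mathbf 1$, over all $H:Z\to[0,1]$ for which $a\mathbf 1$ is a local minimizer. For fixed $n$, as $a\to\infty$,*

$$b_2(a)=\Theta(a^{-2}),\qquad b_n(a)=\Theta(a^{-3/2})\quad(n\ge3).$$

The proof is in Appendix C. Traps become shallow as the distribution concentrates, although the step length needed to leave all of them remains one.

**Comparison with existing works.** Variance reduction improves the $\tilde O(\epsilon^{-3.5})$ sample bound of [1] to $\tilde O(\epsilon^{-3})$ in the related setting of policy optimization [16; 17]. A trap satisfies the conclusion of each of these results. The minimum principles in Section 2.1 are sufficient conditions for particular families, and correspond to $\nu=0$ in (3). Theorem 3.4 is necessary and sufficient for every exponential family and includes steps of finite length. To our knowledge, the restriction to integer steps and the two height exponents are new.

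## 4 Case Studies

The results in this section are analytical and are proved in Appendix D.

### 4.1 A Synthetic Problem

Take $N\ge2$ hyper-parameters in $[0,1]$, independent Beta distributions, exact lower-level solutions, and

$$H(z)=\sum_{j=1}^Nq(z_j),\qquad q(x)=\big(x(1-x)-0.13\big)^2. \tag{5}$$

Every local minimum of $H$ is global, with value $0$.

**Theorem 4.1.** *For (5), the initialization $\theta^0=\mathbf 1$ is a nondegenerate local minimum of $\mathcal J$, with value $0.0069N$. Moreover:*

*(i) There is an absolute constant $C_0$ with the following property. Run the cubic algorithm of [1] with any $\rho>0$ and batch size $K\ge C_0N^9$. The probability that one of its first $Q$ trained models has $H\le0.005N$ is at most $Q(e^{-N/40}+6N^2e^{-N})$.*

*(ii) For every $\epsilon>0$, urn descent with suitable $M$ and $K$ reaches $\mathcal J\le\epsilon N$ with probability at least $1-1/N$, using $O_\epsilon(N^3\log N)$ trained models.*

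Part (i) concerns accurate gradient and Hessian estimates. We have not optimized the exponent $9$, and we make no claim about small batches, whose noise may cross the barrier.

### 4.2 Other Search Distributions

**Proposition 4.2.** *The entries of Table 1 hold.*

Table 1: Steps needed to escape all nondegenerate local minima.

| Family | Shortest escaping steps |
|---|---|
| Sigmoid, softmax, Gaussian with free mean and variance, von Mises–Fisher | None needed |
| Beta, Dirichlet | Length one: raise one shape parameter by one |
| Gamma | Length one: raise the shape parameter by one |
| Inverse Gaussian | No compact set is escaping |
| Poisson, binomial with at least two trials | No compact set is escaping |

## 5 Conclusion

We characterized the steps that escape the local minima of an exponential-family relaxation. Sigmoid and softmax distributions create no nondegenerate local minima at finite parameters. Beta and Dirichlet distributions do, and a guarantee of leaving them requires integer steps. Urn steps provide this guarantee and can be evaluated from the samples already drawn for gradient estimation. Our results do not address local minima of the original objective.

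## References

[1] Z. Shen, H. Yang, Y. Li, J. Kwok, Q. Yao. Efficient hyper-parameter optimization with cubic regularization. NeurIPS, 2023.

[2] Y. Nesterov, B. Polyak. Cubic regularization of Newton method and its global performance. Math. Program., 2006.

[3] Q. Yao, H. Yang, B. Han, G. Niu, J. Kwok. Searching to exploit memorization effect in learning with noisy labels. ICML, 2020.

[4] X. Chen, R. Wang, M. Cheng, X. Tang, C.-J. Hsieh. DrNAS: Dirichlet neural architecture search. ICLR, 2021.

[5] L. Malagò, G. Pistone. Natural gradient flow in the mixture geometry of a discrete exponential family. Entropy, 2015.

[6] A. Gomes, D. Gomes. Derivative-free global minimization in one dimension: relaxation, Monte Carlo, and sampling. arXiv:2308.09050.

[7] N. Müller, T. Glasmachers. Non-local optimization: imposing structure on optimization problems by relaxation. arXiv:2011.06064.

[8] C. Caramanis, D. Fotakis, A. Kalavasis, V. Kontonis, C. Tzamos. Optimizing solution-samplers for combinatorial problems: the landscape of policy-gradient methods. arXiv:2310.05309.

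[9] C. Andrieu, N. Chopin, E. Fincato, M. Gerber. Gradient-free optimization via integration. arXiv:2408.00888.

[10] P. Courrège. Sur la forme intégro-différentielle des opérateurs de $C_k^\infty$ dans $C$ satisfaisant au principe du maximum. Séminaire Brelot–Choquet–Deny, 1965–66.

[11] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. GAFA, 2013.

[12] Y. Chen, R. Eldan. Localization schemes: a framework for proving mixing bounds for Markov chains. FOCS, 2022.

[13] D. Blackwell, J. MacQueen. Ferguson distributions via Pólya urn schemes. Ann. Statist., 1973.

[14] J. D'Angelo, Š. Kos, E. Riehl. A sharp bound for the degree of proper monomial mappings between balls. J. Geom. Anal., 2003.

[15] J. Lebl, H. Peters. Polynomials constant on a hyperplane and CR maps of spheres. Illinois J. Math., 2012.

[16] S. Khorasani, S. Salehkaleybar, N. Kiyavash, N. He, M. Grossglauser. Efficiently escaping saddle points for policy optimization. arXiv:2311.08914.

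[17] A variance-reduced cubic-regularized Newton for policy optimization. arXiv:2507.10120.

[18] P. Michor, C. Vizman. $n$-transitivity of certain diffeomorphism groups. Acta Math. Univ. Comenianae, 1994.

## A Proofs for Urn Descent

### A.1 Proposition 3.1

*Proof.* The density of $p_{\theta+e_i}$ is proportional to $z_ip_\theta$, and $\mathbb E_{p_\theta}z_i=\mu_i$. This gives the first identity. The second follows from $\sum_{i\in B}z_i=1$. ∎

### A.2 Proposition 3.2

*Proof.* Put $s=n+m$ and $\mu=\mu^m$. Part (i) follows from Proposition 3.1 and $\operatorname{Var}z_i=\mu_i(1-\mu_i)/(s+1)$.

For (ii), take independent $z\sim p_{\theta^m}$ and $\beta\sim\mathrm{Beta}(1,s)$. The representation of Dirichlet vectors by Gamma variables shows that $z+\beta(e_i-z)\sim p_{\theta^m+e_i}$. We have $\mathbb E\beta=1/(s+1)$ and $\mathbb E\beta^2\le2/(s+1)^2$, so Taylor's theorem gives

$$\mathcal J(\theta^m+e_i)-\mathcal J(\theta^m)\le\frac{\mathbb E\langle\nabla H(z),e_i-z\rangle}{s+1}+O(s^{-2})\le\frac{\langle\nabla H(\mu),e_i-\mu\rangle}{s+1}+O(s^{-3/2}).$$

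The last step uses the variance bound in (i). Minimize over $i$, add $\eta$, and sum over $m$. The remainders are summable and $\mathcal J$ is bounded. ∎

## B Proofs for Escaping Sets

### B.1 Theorem 3.4

*Proof.* Expectations are under $p_\theta$. With $f=H-\mathcal J(\theta)$,

$$\mathcal J(\theta+k)-\mathcal J(\theta)=\frac{\mathbb E[fe^{k\cdot T}]}{\mathbb E[e^{k\cdot T}]}.$$

Thus $\nabla\mathcal J(\theta)=\mathbb E[fT]$. When this vanishes, $\nabla^2\mathcal J(\theta)=\mathbb E[fTT^\top]$.

Let $I$ be the compact set of pairs $(r,u)$ with $r\ge0$, $\|u\|=1$, and either $r=0$ or $ru\in\mathcal S$. Define

$$g_{r,u}=(u\cdot T)^2\int_0^1(1-\tau)e^{\tau ru\cdot T}d\tau=\begin{cases}(e^{ru\cdot T}-1-ru\cdot T)/r^2,&r>0,\\ (u\cdot T)^2/2,&r=0.\end{cases}$$

Put $V=\operatorname{span}(1,T_1,\dots,T_n)$. Some bounded objective has an $\mathcal S$-trap at $\theta$ if and only if some $f\in L^\infty$ satisfies

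$$\mathbb E[fv]=0\quad(v\in V),\qquad \mathbb E[fg_{r,u}]>0\quad((r,u)\in I). \tag{6}$$

Since $\Theta$ is open and convex, $\mathcal S\cup\{0\}$ lies in a polytope whose vertices $k_j$ satisfy $\theta+k_j\in\Theta$. Therefore

$$0\le g_{r,u}\le\|T\|^2\sum_je^{k_j\cdot T}\in L^1(p_\theta), \tag{7}$$

and $g:I\to L^1$ is continuous by dominated convergence. Let

$$\mathcal C=\Big\{\int g\,d\lambda:\ \lambda\text{ is a probability measure on }I\Big\}.$$

This set is convex. It is weakly compact, as a continuous image of the compact space of probability measures on $I$.

If $\mathcal C\cap V=\emptyset$, the Hahn–Banach theorem strictly separates the two sets by some $f\in L^\infty$. A functional that is bounded above on a subspace vanishes there, so (6) holds. If $\int g\,d\lambda\in V$ for some $\lambda$, then (6) is impossible, since $\mathbb E[f\int g\,d\lambda]$ would be both zero and positive. Hence $\mathcal S$ is escaping exactly when $\mathcal C$ meets $V$.

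Given $\lambda$, put $A=\int_{r=0}uu^\top d\lambda$, and let $\nu$ be the image of $r^{-2}\lambda|_{r>0}$ under $(r,u)\mapsto ru$. Then $\int g\,d\lambda=\psi(T)$. Every pair $(A,\nu)$ with $\operatorname{tr}A+\int\|k\|^2d\nu=1$ arises in this way, as one sees by diagonalizing $A$. Finally, by continuity, $\psi(T)\in V$ if and only if $\psi$ agrees with an affine function on $\mathcal T$. ∎

### B.2 Theorem 3.5

*Proof.* If (4) holds, then

$$\mathcal J(\theta)=\sum_kc_k\,\mathbb E_{p_\theta}[z^k]\;\mathcal J(\theta+k).$$

This is a convex combination, so $\mathcal S$ is escaping.

Conversely, let $\mathcal S$ be escaping. By Theorem 3.4, some $\Psi(t)=\psi(t)-b\cdot t-c$ vanishes at $t=\log z$ for every interior point $z$ of $Z$. Since $\mathcal S$ is bounded, $\Psi$ is entire on $\mathbb C^n$.

Fix such a point $z$, a coordinate $i$, and another coordinate $j$ in the same block. Put $\sigma=z_i+z_j$. On the half-plane $\operatorname{Re}w<\log\sigma$, define

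$$t_i(w)=w,\qquad t_j(w)=\operatorname{Log}(\sigma-e^w),\qquad t_l(w)=\log z_l\quad(l\ne i,j).$$

The principal logarithm is holomorphic here because $\operatorname{Re}(\sigma-e^w)>0$. The function $\Psi(t(w))$ vanishes for real $w$, and hence on the whole half-plane. Replacing $w$ by $w+2\pi\mathrm i$ changes only the coordinate $t_i$. Thus

$$\Psi(\log z)-\Psi(\log z+2\pi\mathrm i\,e_i)=0. \tag{8}$$

The real part of (8) is

$$2\pi^2A_{ii}+\int z^k\big(1-\cos2\pi k_i\big)\,d\nu(k)=0. \tag{9}$$

Both terms are nonnegative, and $i$ is arbitrary. Therefore $A=0$, and $\nu$ is a nonzero measure on the finite set $\mathcal S\cap\mathbb Z^n\setminus\{0\}$.

We can now write $\Psi(t)=\sum_k\nu_ke^{k\cdot t}-b'\cdot t-c'$. Equation (8) gives $b'=0$, so $\sum_k\nu_kz^k=c'>0$ in the interior of $Z$. Each term is at most $c'$. Letting $z_i\to0$ while the other coordinates have positive limits shows that $k_i\ge0$ whenever $\nu_k>0$. Dividing by $c'$ gives (4).

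For the last assertion, take $f$ satisfying (6). By the theorems of Lusin and Weierstrass, there are uniformly bounded polynomials $f_j\to f$ almost everywhere. By (7), $\mathbb E[f_jg]\to\mathbb E[fg]$ uniformly on $I$, and the limit has a positive minimum.

The map $P\mapsto(\mathbb EP,\mathbb E[PT])$ from polynomials to $\mathbb R^{n+1}$ is onto, because no nonzero element of $V$ is orthogonal to all polynomials. Fix a linear right inverse. It gives polynomial corrections to $f_j$ that tend uniformly to zero and restore the equalities in (6). The inequalities still hold for large $j$. ∎

### B.3 Corollary 3.6

*Proof.* Part (i) is immediate from (4).

For (ii), evaluate (4) at the vertex $e_i$. It must contain a pure power of $z_i$. If there are only $n$ terms, it reads $\sum_iz_i^{m_i}=1$, which forces every $m_i=1$.

For (iii), delete from $C-\theta$ the open $\delta$-balls around $e_1,2e_1,\dots$. The remaining compact set is not escaping by (ii), so Theorem 3.5 supplies $H$.

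For (iv), take a polynomial $H$ with an $\mathcal S$-trap at $\theta$. After a positive affine rescaling, its range lies in the interval $H_0(\operatorname{int}Z)$. Cover all but a small measure of $Z$ by finitely many small disjoint closed cubes in its interior, with centers $x_j$. Choose distinct interior points $y_j$ with $H_0(y_j)$ close to $H(x_j)$.

On a connected manifold of dimension at least two, compactly supported diffeomorphisms act transitively on finite tuples of distinct points [18]. Take one that sends each $x_j$ to $y_j$. Precede it by a diffeomorphism that shrinks each cube close to its center, supported in disjoint neighborhoods of the cubes. Refining this construction gives $H_0\circ\Phi\to H$ boundedly and in measure.

The relaxations then converge in $C^2$ on compact subsets of $\Theta$. They are eventually strongly convex on a fixed ball of radius $2r$ around $\theta$, with minimizers tending to $\theta$. This gives the trap inequality for $0<\|k\|\le r$. For $k\in\mathcal S$ with $\|k\|\ge r$, it follows from compactness and uniform convergence. ∎

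## C Proof of Theorem 3.7

Constants in this appendix depend only on $n$, and $h=a^{-1/2}$ is small.

### C.1 Preliminary Calculations

Let $E=\mathbf 1^\perp$ and $v_i=e_i-\mathbf 1/n$. Use the coordinates

$$z=\operatorname{softmax}(hu),\qquad \theta=a(1+t)\mathbf 1+x/h,\qquad u,x\in E.$$

The Jacobian of softmax is proportional to $\prod_i z_i$. Hence $u$ has density proportional to $e^{x\cdot u+(1+t)W_h(u)}$, where

$$W_h(u)=-nh^{-2}\log\Big(\frac1n\sum_ie^{hu_i}\Big).$$

For bounded $f$, put

$$F(x,t)=\int_Ef(u)\,e^{x\cdot u+(1+t)W_h(u)}\,du,$$

and let $F_1$ be the same integral with $f=1$. If $f=H-\mathcal J(a\mathbf 1)$, then $\mathcal J-\mathcal J(a\mathbf 1)=F/F_1$.

The function $W_h$ is concave, satisfies $-\frac n2\|u\|^2\le W_h\le0$, and converges locally uniformly to $-\frac12\|u\|^2$. Concavity then gives $W_h(u)\le-\|u\|/3$ for $\|u\|\ge1$. Consequently, on $\|x\|,|t|\le1/10$, we have $F_1\asymp1$, and each derivative of $F$ of fixed order is $O(\|f\|_\infty)$, uniformly in $h$. Below, $\|f\|_\infty=O(1)$.

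Since $e^{hv_i\cdot u+h^2W_h/n}=nz_i$, the urn identity becomes

$$\sum_iF(x+hv_i,\ t+h^2/n)=nF(x,t). \tag{10}$$

Expand it using $\sum_iv_i=0$ and $\sum_iv_iv_i^\top=I_E$. With $D=\sum_i\partial_{v_i}^3$, we obtain near the origin

$$F_t+\tfrac12\Delta_xF+\tfrac h6DF=O(h^2). \tag{11}$$

The derivatives of $F$ also satisfy (10), and hence (11).

### C.2 Upper Bounds

At a local minimum, $F(0)=0$, $\nabla F(0)=0$ and $\nabla^2F(0)\succeq0$. By (10), there is an $i$ for which $g(\tau)=F(\tau hv_i,\tau h^2/n)$ satisfies $g(1)\le0$. The height is at most a constant times $\max_{[0,1]}g$.

We have $g(0)=g'(0)=0$ and $g'''=O(h^3)$. Thus $g(1)\le0$ forces $g''(0)\le O(h^3)$, and so $g\le O(h^3)$ on $[0,1]$.

For $n=2$, the variable $x$ is scalar and $D=0$. Equation (11) gives $F_{xx}(0)=O(h^2)$. Positive semidefiniteness gives $F_{xt}(0)=O(h)$. Applying (11) to $F_x$ gives $F_{xxx}(0)=O(h)$. Along the segment, $x=O(h)$ and $t=O(h^2)$, so Taylor's theorem yields $g=O(h^4)$.

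### C.3 Lower Bounds

We use the following observation. Suppose finitely many functions $\phi_j^h$ converge uniformly on the unit ball to linearly independent polynomials. Their Gram matrix on that ball, with weight $e^{W_h}$, has bounded inverse. We can therefore give the integrals $\int f\phi_j^he^{W_h}$ any fixed values, with $f$ supported on the ball and $\|f\|_\infty=O(1)$. If $F(0)=0$, the objective $H=\frac12+f/(2\|f\|_\infty)$ takes values in $[0,1]$ and realizes $F$ up to a factor bounded below.

**Case 1: $n\ge3$.** At the origin, the quantities

$$F,\quad\nabla_xF,\quad F_t,\quad\text{the traceless part of }\nabla_x^2F,\quad\nabla_xF_t,\quad DF,\quad F_{tt}$$

are integrals of this form. Up to nonzero constants, their limiting polynomials are

$$1,\quad u,\quad\|u\|^2,\quad\text{the traceless quadratics},\quad u\|u\|^2,\quad\textstyle\sum_iu_i^3,\quad\|u\|^4.$$

These are independent, and only degree three needs checking. The polynomial $\sum_iu_i^3$ is nonzero on $E$ and has Laplacian $6(1-1/n)\sum_iu_i=0$. In contrast, $\ell(u)\|u\|^2$ has Laplacian $2(n+1)\ell(u)$ for linear $\ell$.

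Prescribe $DF(0)=-1$, $F_{tt}(0)=1$, and zero for the other quantities. By (11),

$$\nabla_x^2F(0)=\frac{h/3+O(h^2)}{n-1}\,I_E.$$

Thus $\nabla^2F(0)\succeq chI$. The third derivatives are bounded, so $F(y)\ge ch\|y\|^2/4$ for $y=(x,t)$ with $\|y\|\le c'h$. A path to another point with $F\le0$ must cross $\|y\|=c'h$. The height is therefore $\Omega(h^3)$.

**Case 2: $n=2$.** Put $\delta=h/\sqrt2$. The steps in (10) are $(\pm\delta,\delta^2)$, so

$$F_t+\tfrac12F_{xx}+\delta^2\big(\tfrac12F_{tt}+\tfrac12F_{xxt}+\tfrac1{24}F_{xxxx}\big)=O(\delta^4). \tag{12}$$

Prescribe $F=F_x=F_t=F_{xt}=0$ and $F_{tt}=1$ at the origin. This is possible because the limiting polynomials are multiples of $1,u,u^2,u^3,u^4$.

Applying (11) to $F_x$, $F_t$ and $F_{xx}$ gives $F_{xxx}=0$, $F_{xxt}=-2$ and $F_{xxxx}=4$ at the origin, each up to $O(\delta^2)$. Then (12) gives $F_{xx}(0)=\frac23\delta^2+O(\delta^4)$. For $\xi^2+\tau^2\le1$,

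$$\delta^{-4}F(\delta\xi,\delta^2\tau)=\tfrac13\xi^2+\tfrac12\tau^2-\xi^2\tau+\tfrac16\xi^4+O(\delta)(\xi^2+\tau^2).$$

On a small fixed disc this is at least $(\xi^2+\tau^2)/4$. Any escaping path crosses the boundary of that disc, so the height is $\Omega(h^4)$. ∎

## D Proofs for the Case Studies

### D.1 Theorem 4.1

*Proof.* Let $j(a,b)$ be the mean of $q$ under $\mathrm{Beta}(a,b)$, so that $\mathcal J$ is a sum of $N$ copies of $j$. Put $s=a+b$, $w=(a-b)/2$ and $P=ab=s^2/4-w^2$. Then

$$j=\frac{P(P+s+1)}{s(s+1)(s+2)(s+3)}-\frac{0.26\,P}{s(s+1)}+0.0169.$$

At $(s,w)=(2,0)$ we get $j=0.0069$, $j_w=j_{sw}=0$ and $j_{ww}=1/300$. Along $w=0$,

$$16j=\text{const}+\frac{0.54}{s+1}-\frac{1.5}{s+3}.$$

Hence $j_s=0$ and $j_{ss}=1/1000$ at $s=2$. This proves the first assertion.

*(i)* The Hessian of $\mathcal J$ is block diagonal. Thus there are $\gamma,L>0$, independent of $N$, such that $\nabla^2\mathcal J(\mathbf 1)\succeq2\gamma I$ and the Hessian is $L$-Lipschitz on $\|\theta-\mathbf 1\|\le1/2$. Put $r=\min\{1/2,\gamma/(2L)\}$.

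Suppose $y=\theta-\mathbf 1$ has $\|y\|\le r$, and the estimated gradient $g$ and Hessian $B$ satisfy

$$\|g-\nabla\mathcal J(\theta)\|\le\gamma r/4,\qquad\|B-\nabla^2\mathcal J(\theta)\|\le\gamma/4. \tag{13}$$

Then $B\succeq\gamma I$ and $\|g-By\|\le\gamma r/2+Lr^2/2\le\gamma r$. The cubic step $\Delta$ solves $(B+\lambda I)\Delta=-g$ with $\lambda=\rho\|\Delta\|/2\ge0$. Hence

$$\|y+\Delta\|=\big\|(B+\lambda I)^{-1}(\lambda y+By-g)\big\|\le\frac{\lambda r+\gamma r}{\lambda+\gamma}=r.$$

The iterates therefore stay in this ball as long as (13) holds.

The estimates in [1] are averages of $H\nabla\log p_\theta$ and $H(\nabla\log p_\theta\nabla\log p_\theta^\top+\nabla^2\log p_\theta)$. In the ball, all shape parameters lie in $[1/2,3/2]$. Each score coordinate thus has $L^p$ norm $O(p)$, and the entries of $\nabla^2\log p_\theta$ are bounded. Each entry of a summand has $L^p$ norm $O(Np^2)$.

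For i.i.d. variables and $p\ge2$, the Marcinkiewicz–Zygmund inequality states that

$$\Big\|\frac1K\sum_l(X_l-\mathbb EX_l)\Big\|_p\le C\sqrt{p/K}\,\|X_1\|_p.$$

Take $p=N$ and $K\ge C_0N^9$ with $C_0$ large. By Markov's inequality, each entry has error above $\gamma r/(8N)$ with probability at most $e^{-N}$. There are at most $6N^2$ entries, so (13) fails with probability at most $6N^2e^{-N}$ per iteration.

In the ball, convexity gives $\mathcal J\ge0.0069N$. Since $0\le q\le0.0169$, Hoeffding's inequality gives

$$\Pr[H\le0.005N]\le e^{-2N(19/169)^2}\le e^{-N/40}$$

for each sample. A union bound over the first $Q$ samples and their iterations proves (i).

*(ii)* We may assume $\epsilon\le0.001$. Take $\eta=\epsilon/(2M)$. Since $\mathcal J$ is additive, $\eta$-accurate steps satisfy Proposition 3.2 in each block, with objective $q$. Fix a block and let $j_m$ be its value after $m$ rounds.

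The constrained stationary points of $q$ are its two zeros and $1/2$, where $q=0.0144$. Hence $G\ge\kappa(\epsilon)>0$ on the compact set $\{\epsilon/4\le q\le0.01\}$. By the variance bound, $|j_m-q(\mu^m)|\le\epsilon/4$ for $m\ge m_0(\epsilon)$.

Suppose $j_M>\epsilon$. Proposition 3.2(i) gives $\epsilon/2\le j_m\le0.0069+\epsilon/2$ for all $m\le M$. Thus $G(\mu^m)\ge\kappa$ for $m_0\le m<M$, and Proposition 3.2(ii) gives

$$\kappa\sum_{m=m_0}^{M-1}\frac1{m+3}\le C_q+\epsilon/2.$$

This is false for a sufficiently large $M$ depending only on $\epsilon$. For that $M$, every block ends with value at most $\epsilon$.

There are $NM$ steps. Apply (2) with $R=N$, $s\le M+2$ and $\delta=1/(N^2M)$. With $K=O_\epsilon(N^2\log N)$, all steps are $\eta$-accurate with probability at least $1-1/N$. ∎

### D.2 Proposition 4.2

*Proof.* For the first row, apply Theorem 3.4 with $\nu=0$. Indicators satisfy $T_i^2=T_i$. For a Gaussian, $z$ is among the statistics and $\|z\|^2$ is linear in them. For von Mises–Fisher, $\|T\|^2=1$. The second row is Corollary 3.6(i).

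For the remaining rows, suppose $\mathcal S$ is escaping and let $\Psi=\psi-b\cdot t-c$ vanish on $\mathcal T$.

For Gamma, $T=(\log z,z)$, so $\Psi(w,e^w)=0$ for all complex $w$. Equations (8) and (9) therefore hold for the first coordinate, with $e^{k\cdot T}$ in place of $z^k$. They give $A_{11}=0$ and $k_1\in\mathbb Z$ for $\nu$-almost every $k$.

If $k_1=0$ almost everywhere, then $\psi$ is a strictly convex function of $t_2$ alone, and (8) gives $b_1=0$. This would make $\psi$ affine on $(0,\infty)$, a contradiction. Hence some step has $|k_1|\ge1$. Conversely, $\{(1,0)\}$ is escaping because $e^{t_1}-1-t_1=t_2-1-t_1$ on $\mathcal T$.

For the inverse Gaussian, $T=(z,1/z)$. By analytic continuation, $\Psi(w,1/w)=0$ for all complex $w\ne0$. The convex function $\Psi$ thus vanishes on both real branches of a hyperbola, whose convex hull is $\mathbb R^2$. It is then bounded above, and hence constant. This contradicts $\operatorname{tr}\nabla^2\Psi(0)=\operatorname{tr}A+\int\|k\|^2d\nu>0$.

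In the last row, $n=1$ and $\mathcal T$ has at least three points. The strictly convex function $\psi$ cannot agree with an affine function at all of them. ∎
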